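# Optimal Top-K Search using Random and Erroneous Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each pair among $N$ ranked items is compared with probability $p$, and that each observed outcome is wrong with probability $q<1/2$. We determine how highly ranked a selection of $k$ items can be, and how likely it can be to contain the best item. The upper and lower bounds match up to constants that do not depend on $N,k,p,q$, throughout the range $Np(1-2q)^2\ge 1$. A linear-time voting algorithm attains the optimal rank. This rank does not depend on $N$, and it can be smaller by an unbounded factor than the minimax error per item for ranking the whole collection. For one item and fixed $q$, it has order
$$\frac{1}{p\log(1/p)}\left(\frac{1-q}{1-2q}\right)^{\log^*(1/p)}$$
as $p\to0$, where $\log^*$ is the iterated logarithm. In particular, every fixed positive error rate costs more than a constant factor.

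## 1 Introduction

Consider a collection of items with an unknown ranking, and a record of comparisons between them. The record is incomplete, some of its entries are wrong, and no more comparisons can be requested. We must return a few items that are as close to the top as possible.

Eriksson [1] studied this search problem for random comparisons without errors, and for adaptive comparisons with errors. He left open the case in which comparisons are both random and erroneous. We solve that case, and also obtain the optimal rate for the error-free one.

The natural approach is to estimate the entire ranking and return its first $k$ items. The minimax error per item for that estimate has order $1/(p(1-2q)^2)$ [4], and one might expect search to face the same limit. It does not. A search procedure can choose items for which the evidence happens to be unusually strong. Its performance is therefore governed by the rarest useful patterns in the data.

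We show that the best patterns are hierarchical: an item beats many items, each of which beats many items, and so on. For fixed $q$, our hierarchy has about $\log^*(1/p)$ levels, and errors weaken each level by the factor $(1-2q)/(1-q)$. We then prove that no procedure, efficient or not, improves on it by more than a constant.

### 1.1 Related Work

The PathRank algorithm of [1] requires $q=0$. It retains all of the top $k$ items, and its stated bound on the ranks returned has order $k/p+\log N$. We fix the number of returned items instead. The first stage of our algorithm adapts the idea, from the adaptive part of [1], of repeatedly pruning by majority vote against selected items.

For $p=1$ and fixed $q$, Braverman and Mossel [2] rank all items with maximum error $O(\log N)$. Geissmann et al. [3] do so in $O(N\log N)$ time for $q<1/4$. Both work with successively larger random subsets, a device we also use. Mao, Weed and Rigollet [4] prove the minimax rate quoted above, for $q$ bounded away from zero. For fixed $q$ and sampling with replacement, they give an efficient algorithm with maximum error $O(p^{-1}\log N\log\log N)$. Graf, Carpentier and Verzelen [5] come within polylogarithmic factors in $N$ of the minimax rate in a more general model. For $p=1$, Kunisky, Spielman and Yu [6] show that nontrivial ranking becomes possible when $N(1-2q)^2$ is of constant order. None of these results gives a search guarantee below the scale $1/(p(1-2q)^2)$. Their lower bounds concern whole rankings and do not apply to search.

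Selecting the item most likely to be best goes back to Condorcet and Young [7]. Procaccia, Reddi and Shah [8] consider the $k$-set most likely to contain the best item. They show that computing it is NP-hard in the worst case, and that counting wins is optimal when the noise is sufficiently high for the given $N$. We determine the order of the optimal success probability. Work on exact top-$k$ recovery [9, 10] requires a sufficient score gap between items $k$ and $k+1$. Cantwell and Moore [11] approximate posterior ranks in sparse comparison graphs by belief propagation.

### 1.2 Paper Organization

Section 2 defines the problem and the rate. Section 3 gives the algorithm, and Section 4 the matching lower bound. Section 5 evaluates the rate in three regimes, and Section 6 concludes. The Appendix contains the proofs.

## 2 Search Model and Notation

Item $i\in\{1,\dots,N\}$ has rank $\pi_i$, and rank $1$ is best. Each unordered pair is observed independently with probability $p\in(0,1]$. In an observed pair, the better item loses with probability $q\in[0,1/2)$, independently of everything else. A procedure knows $p$ and $q$, and returns a set $\mathbf Y$ of $k$ items, where $1\le k\le N$.

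We take $\pi$ to be uniformly random. Since a procedure can relabel the items at random, this is equivalent to taking the worst case over $\pi$.

**Definition 1.** *The **average rank** of $\mathbf Y$ is $\frac1k\sum_{i\in\mathbf Y}\pi_i$.*

For bounded $k$, this has the same order as the worst rank returned, which is the criterion of [1].

**Definition 2.** *The **reliability** and the **resolution** are*
$$\theta=\frac{1-2q}{1-q},\qquad n=\frac1{p\theta^2}.$$

Note that $1-2q\le\theta\le2(1-2q)$. **We assume $N\ge n$ throughout.**

**Definition 3.** *Let $\ell=\ell_0=\log(e+n/k)$. While $\theta^2\ell_i>e$, put $\ell_{i+1}=\log(\theta^2\ell_i)$. Let $H$ be the first index with $\theta^2\ell_H\le e$. The **selection gain** and the **search rate** are*
$$\Lambda=\frac{\theta^H\ell}{\sqrt{\ell_H}},\qquad R=k+\frac n\Lambda.$$

Every $\ell_i$ exceeds $1$, and $\theta^{-i}\sqrt{\ell_i}$ is nonincreasing in $i$. Hence $\sqrt\ell\le\Lambda\le\ell$.

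It is convenient to stop the recursion slightly earlier. Fix a sufficiently large absolute constant $B\ge e^{100}$, and let $h\le H$ be the first index with $\theta^2\ell_h\le B$. Then
$$\frac{\theta^h\ell}{\sqrt{\ell_h}}\le\Lambda\le\sqrt B\,\frac{\theta^h\ell}{\sqrt{\ell_h}}.\tag{1}$$
The second inequality holds because $h<H$ implies $\theta^{-H}\sqrt{\ell_H}\ge\theta^{-h-1}\ge\theta^{-h}\sqrt{\ell_h/B}$. We also have
$$\ell_i>\log B\quad\text{and}\quad\ell_{i-1}=\theta^{-2}e^{\ell_i}\qquad(1\le i\le h).\tag{2}$$
In particular, $\sum_{i=1}^h\ell_i^{-1/2}\le1/5$.

**Definition 4.** *The **score** $\xi(i,j)$ is $\theta$ if $i$ beats $j$, is $-\theta'$ if $i$ loses to $j$, and is $0$ if the pair is unobserved. Here $\theta'=(1-2q)/q=\theta/(1-\theta)$.*

For the observed outcome, $1-\xi(i,j)$ is the likelihood ratio of "$j$ is better" to "$i$ is better". We use the score of a loss only when $q>0$.

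Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

## 3 Top-K Search Using Cascaded Votes

The algorithm has two stages. The first repeatedly discards the lower half of the remaining ranking, until a pool of order $n+k$ items is left. Each vote uses its own group of voting items, which keeps the comparisons independent.

Let $\alpha\in(0,1)$ be the allowed failure probability. The parameters $K$ and $\ell_*$ are sufficiently large depending only on $\alpha$. The absolute constant $\tau_*\ge6$ is fixed in Lemma 2, and we take $B\ge\tau_*^2$. Subsets are always chosen by label. If a required set is too small, the algorithm returns any $k$ items.

---

**Algorithm 1 - PassiveReduce**

**Given:** The items, the observed comparisons, and $k,p,q,\alpha$.

**Method:**

1. Put $M=K(n+k)$ and $J=\max\{0,\lfloor\log_2(N/M)\rfloor\}$.
2. Reserve disjoint groups $G_j$ of $\lfloor N2^{-(J-j)/2}/10\rfloor$ items, for $0\le j<J$.
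3. For $j=0,\dots,J-1$, let $U_j$ be the members of $G_j$ that pass votes $0,\dots,j-1$. An item *passes vote $j$* if it has more wins than losses against $U_j$.

**Output:** The pool of unreserved items that pass all $J$ votes.

---

The second stage uses tests that even the best item rarely passes. Against a given set of voters, a candidate passes

- the **sweep test** with parameter $d$ if it has exactly $d$ wins and no losses;
- the **score test** with parameter $\tau$ if its number of observed comparisons lies in $[1/(10\theta^2),1/(2\theta^2)]$ and its total score lies in $[\tau,2\tau]$.

The *strength* of a sweep test is $\tau=\theta d$, and that of a score test is its parameter $\tau$.

The following heuristic explains the design. Suppose that the voters are concentrated in the top $1/\lambda$ fraction of the pool, and that a pool item qualifies as a voter with probability $e^{-\rho}$. A sweep test changes $\lambda$ to about $\theta d\lambda$, and $\rho$ to about $d(\rho+\log(\theta^2d))$. We can afford $\rho\approx\ell$ at the end. The overhead $\log(\theta^2d)$ is harmless only when the voters are already rare. So the voters must themselves come from a sweep test, and each level costs a factor $\theta$ in the ratio $\lambda/\rho$.

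---

**Algorithm 2 - CascadeSearch**

**Given:** The items, the observed comparisons, and $k,p,q,\alpha$.

**Method:**

1. Run PassiveReduce. If $\ell<\ell_*$, return $k$ pool items and stop.
2. Take disjoint subsets of the pool: $V_{h+1}$ and $A_0$ of size $\lfloor n/4\rfloor$, and $A_i$ of size $\lfloor n/\ell_i\rfloor$ for $1\le i\le h$.
3. Put $\tau_h=\sqrt{\ell_h}/(30\sqrt B)$. If $\tau_h<\tau_*$, set $V_h=A_h$. Otherwise let $V_h$ be the members of $A_h$ that pass the score test with parameter $\tau_h$ against $V_{h+1}$.
4. If $h\ge1$, put $T_0=\ell/10$, $T_h=\ell_h$, and $T_i=\ell_i\ell_{i+1}$ for $0<i<h$. For $i=h-1,\dots,0$:

   (a) Put $d_i=\lfloor T_i/T_{i+1}\rfloor$. If $V_{i+1}$ has more than $\lfloor d_i/p\rfloor$ members, keep only that many.

   (b) Let $V_i$ be the members of $A_i$ that pass the sweep test with parameter $d_i$ against $V_{i+1}$.

**Output:** $k$ members of $V_0$.

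---

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that CascadeSearch returns a set of average rank at most $C_\alpha R$ with probability at least $1-\alpha$. Its running time is linear in $N$ plus the number of observed comparisons.*

*Proof.* Each comparison enters at most one test, and an item is dropped at its first failed test. Passing a test requires at least one observed comparison, which gives the running time. The rank bound follows from Propositions 1 and 2; see Section 7.1. □

## 4 Limits of Top-K Search Using Random Comparisons

No procedure can find a substantially more informative pattern. We prove this in a strong form, which bounds the probability of returning the item of any specified rank.

**Theorem 4.1.** *For every procedure and every $t\in\{1,\dots,N\}$,*
$$P(\text{the item of rank }t\text{ belongs to }\mathbf Y)\le Ck\Lambda/n.\tag{3}$$
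*Consequently, for every $\alpha\in(0,1)$, the average rank of $\mathbf Y$ is at least $c\alpha R$ with probability at least $1-\alpha$.*

*Proof.* Inequality (3) follows from Propositions 3 and 4; see Section 7.2. If the average rank is at most $r$, then at least $k/2$ returned items have rank at most $2r$. By (3) and Markov's inequality, this has probability at most $4Cr\Lambda/n$. The average rank also always exceeds $k/2$. □

The two theorems also settle the objective of [8] up to constants.

**Theorem 4.2.** *The largest probability with which a procedure can include the best item in $\mathbf Y$ is $\Theta(\min\{1,k\Lambda/n\})$, with absolute constants. This order is attained in polynomial time.*

*Proof.* The upper bound is (3). For the lower bound, let $r=\lceil2C_{1/2}R\rceil$ and draw $t$ uniformly from $\{1,\dots,r\}$. Add $t-1$ artificial items above all real items and $r-t+1$ below them, and simulate their comparisons. Relabel at random and run CascadeSearch with $\alpha=1/2$.

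The law of the returned ranks does not depend on $t$. By Theorem 3.1, the expected number of these ranks that are at most $r$ is at least $k/4$. The best real item has rank $t$, so it is returned with probability at least $k/(4r)\ge c\min\{1,k\Lambda/n\}$. Finally, replace any returned artificial items by real ones. □

## 5 Examples

Table 1 evaluates Definition 3 for $k=1$. The second row uses $H=\log^*(1/p)+O_q(1)$ and $1<\ell_H\le e/\theta^2$. In the third row, $H=0$.

*Table 1: Optimal rank of a single returned item. By Theorem 4.2, its reciprocal is the order of the optimal probability of naming the best item.*

| Regime | Order of the optimal rank |
|---|---|
| $q=0$, $p\to0$ | $\dfrac1{p\log(1/p)}$ |
| fixed $q\in(0,1/2)$, $p\to0$ | $\dfrac1{p\log(1/p)}\left(\dfrac{1-q}{1-2q}\right)^{\log^*(1/p)}$ |
| $p=1$, $q\to1/2$ | $\dfrac1{(1-2q)^2\sqrt{\log(1/(1-2q))}}$ |

In each regime the optimal rank is $o(n)$. The first two rows also show that no constant-factor increase in the sampling rate compensates for a fixed positive error rate.

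## 6 Conclusions

We determined the optimal average rank for top-$k$ search from random erroneous comparisons, and the optimal probability of including the best item. The bounds are uniform over sparse and dense samples, and over all error rates.

Our constants are large, and we make no claim about performance at practical sizes. Open questions include the leading constants, the range $N<n$, the worst returned rank for growing $k$, and error probabilities that vary between pairs.

## 7 Appendix

Besides the Chernoff and Bernstein bounds, we use two published inequalities.

- **DKW inequality [13].** The empirical distribution function of $m$ independent samples differs from the true one by more than $\varepsilon$ somewhere with probability at most $2e^{-2m\varepsilon^2}$.
- **Freedman's inequality [14].** Suppose that a martingale starts at zero, has increments at most $b$ in absolute value, and has total conditional variance at most $v$. Then it ever reaches $a>0$ with probability at most $(ev/(ab))^{a/b}$.

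### 7.1 Proof of Theorem 3.1

Generate $\pi$ by ordering independent uniform *positions* $x_i\in[0,N]$, with smaller positions better.

**Proposition 1.** *With probability at least $1-\alpha/4$, the pool has at least $\max\{n,k\}$ members and the following holds. Conditionally on the positions and comparisons within the reserved groups, and on the identities of the pool members, the pool positions are independent with a common continuous law. Its quantile function $Q$ satisfies*
$$\int_0^yQ(s)\,ds\le CMy^2\qquad(0\le y\le1).\tag{4}$$

*Proof.* If $J=0$, the pool contains every item and $Q(y)=Ny\le2My$. Suppose $J\ge1$. At most $N/4$ items are reserved. Put
$$m_j=N2^{-j},\qquad\varepsilon_j=10^{-3}2^{-(J-j)/8},$$
so that $M\le m_J<2M$.

Condition on the positions and comparisons within $G_0\cup\dots\cup G_{j-1}$. Any other item, at position $x$, passes vote $i<j$ with some probability $v_i(x)$. It passes all these votes with probability $u_j(x)=\prod_{i<j}v_i(x)$, independently of the other items. Let $Z_j=\int_0^Nu_j$. Then $|U_j|$ is binomial with mean $|G_j|Z_j/N$. Given the members of $U_j$, their positions are independent with density $u_j/Z_j$.

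We prove by induction on $j$ that, outside a small failure event,
$$\begin{aligned}
v_j(x)&\ge1-\varepsilon_j^{20}&&\text{for }x\le(\tfrac12-3\varepsilon_j)Z_j,\\
v_j(x)&\le\varepsilon_j^{20}&&\text{for }x\ge(\tfrac12+3\varepsilon_j)Z_j,\\
|Z_{j+1}/Z_j-\tfrac12|&\le4\varepsilon_j.
\end{aligned}\tag{5}$$
Suppose that (5) holds at all indices below $j$. Since $\sum_{i<J}\varepsilon_i<0.0111$, we have $0.9m_i\le Z_i\le1.1m_i$ for $i\le j$. The first line of (5) then gives
$$u_j(x)\ge1-\varepsilon_j\qquad\text{for }x\le\tfrac34Z_j.\tag{6}$$

By the Chernoff and DKW bounds, the following hold except with probability $3\exp(-cM2^{(J-j)/4})$. First, $|U_j|\ge M2^{(J-j)/2}/50$. Second, the empirical distribution function $\widehat F$ of $U_j$ is within $\varepsilon_j$ of the true one. Using (6), we get $\widehat F(x)\le\frac12-\varepsilon_j$ in the first range of (5), and $\widehat F(x)\ge\frac12+\varepsilon_j$ in the second.

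For an item at $x$, wins minus losses against $U_j$ has mean $p(1-2q)|U_j|(1-2\widehat F(x))$ and variance at most $p|U_j|$. In either range, Bernstein's inequality bounds the probability of the wrong decision by
$$\exp(-c|U_j|\varepsilon_j^2/n)\le\exp(-cK2^{(J-j)/4})\le\varepsilon_j^{20}$$
for large $K$. This proves the first two lines of (5). Integrating $u_jv_j$ and using (6) proves the third.

The pool size is binomial with mean at least $2M/3$, so it is at least $n+k$ except with probability $e^{-cM}$. For large $K$, all the failure probabilities sum to at most $\alpha/4$.

By (6) with $j=J$, we have $Q(y)\le CMy$ for $y\le1/2$. Moreover, $u_J(x)\le\varepsilon_j^{20}$ whenever $x\ge m_j$ and $j<J$. Hence
$$\int_0^1Q=\frac1{Z_J}\int_0^Nxu_J(x)\,dx\le\frac1{Z_J}\Big(m_{J-1}^2+\sum_{j=1}^{J-1}m_{j-1}^2\varepsilon_j^{20}\Big)\le CM.$$
These two bounds imply (4). □

Comparisons within the pool have not been used. Write the pool positions as $x_i=Q(y_i)$, where the $y_i$ are independent and uniform on $[0,1]$. We analyze the second stage in these coordinates.

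Fix $m$ voters with empirical distribution function $\widehat F$. Let $P_y$ be the law of the outcomes of a candidate at $y$. For a given test, put
$$\varphi(y)=P_y(\text{pass})/P_0(\text{pass}).$$

**Lemma 1.** *Consider either a sweep test with $d\le m$, or a score test with $m=\lfloor n/4\rfloor$ and $6\le\tau\le1/(30\theta)$. In both cases,*
$$1-3\tau\widehat F(y)\le\varphi(y)\le e^{-\tau\widehat F(y)}.\tag{7}$$
*For the score test, $P_0(\text{pass})\ge\frac12e^{-45\tau^2}$.*

*Proof.* Let $\xi_v$ be the candidate's score against voter $v$. On the event of passing, the likelihood ratio of $P_y$ to $P_0$ is the product of $1-\xi_v$ over the voters ranked above the candidate. Under $P_0$ the scores are exchangeable, and both tests are symmetric. Thus
$$\varphi(y)=E_0\Big[\prod_{v\in S}(1-\xi_v)\,\Big|\,\text{pass}\Big],$$
where $S$ is an independent uniform set of $m\widehat F(y)$ voters.

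By Maclaurin's inequality, the average over $S$ is at most $(1-\sum_v\xi_v/m)^{|S|}\le e^{-\tau\widehat F(y)}$. For a sweep test, the lower bound follows from $\prod_{v\in S}(1-\xi_v)\ge1-\sum_{v\in S}\xi_v$.

For a score test we have $\theta\le1/180$, so $q\ge1/3$ and $\theta\le\theta'\le2\theta$. Passing implies $\sum_v\xi_v^2\le2\le\tau$. Since $\log(1-\xi)\ge-\xi-\xi^2$ for $\xi\le1/2$, Jensen's inequality gives $\varphi(y)\ge e^{-3\tau\widehat F(y)}$. This proves (7).

In the score test, the number $D$ of observed comparisons is in the required range with probability at least $1/2$, by Chebyshev's inequality. Given such a $D$, the total score under $P_0$ is $(\theta+\theta')(W-(1-q)D)$, where $W\sim\mathrm{Bin}(D,1-q)$. The interval $[\tau,2\tau]$ corresponds to at least $1/\theta\ge\sqrt{2D}$ integer values $w$ of $W$. They all satisfy $0\le w-(1-q)D\le\tau/\theta\le qD$. By Stirling's formula, and since KL divergence is at most $\chi^2$ divergence, each has probability at least
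$$\frac1{\sqrt{2D}}\exp\Big(-\frac{(\tau/\theta)^2}{Dq(1-q)}\Big)\ge\frac{e^{-45\tau^2}}{\sqrt{2D}}.\qquad\square$$

Call a set of voters **$\lambda$-regular** if
$$\lambda y-3(\lambda y)^2-\ell^{-2}\le\widehat F(y)\le\lambda y+\ell^{-4}\qquad(0\le y\le1).$$
The next lemma shows that a test multiplies $\lambda$ by nearly its full strength. This precision is needed because the number of levels is unbounded.

**Lemma 2.** *There is an absolute constant $\tau_*\ge6$ with the following property. Suppose that the voters are $\lambda$-regular, that (7) holds, and that $\tau_*\le\tau\le\ell$ and $1\le\lambda\le\tau$. Put $\lambda'=1/\int_0^1\varphi$. Then:*

*(a) $\tau\lambda/(1+C/\tau)\le\lambda'\le20\tau\lambda$.*

*(b) A uniform candidate passes with probability at least $P_0(\text{pass})/(20\tau^2)$.*

*(c) A set of $m'$ independent passing candidates is $\lambda'$-regular except with probability $2\exp(-2m'\ell^{-8})$.*

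*(d) A passing candidate has expected position $E\,Q(y)\le CM/(\tau\lambda)$.*

*Proof.* Put $w=\lambda y$. For $w\le1/6$, regularity gives
$$e^{-\tau\widehat F(y)}\le e^{1/\tau}e^{-\tau w+3\tau w^2}\le e^{1/\tau}\big(e^{-\tau w}+3\tau w^2e^{-\tau w/2}\big).$$
For $w\ge1/6$, monotonicity of $\widehat F$ gives the bound $e^{1/\tau}e^{-\tau/12}$. Integrating and using $\lambda\le\tau$, we obtain
$$\int_0^1e^{-\tau\widehat F}\,dy\le\frac{1+C/\tau}{\tau\lambda},\qquad\int_0^1ye^{-\tau\widehat F}\,dy\le\frac C{(\tau\lambda)^2}.\tag{8}$$
In the other direction, $\varphi(y)\ge1-3\tau\lambda y-3\ell^{-3}$. This is at least $1/2$ for $y\le1/(10\tau\lambda)$, which completes (a). Part (b) follows, since the passing probability is $P_0(\text{pass})/\lambda'$.

Choose $\tau_*$ so that (a) implies $\lambda'\ge\tau\lambda/2$. A passing candidate has distribution function $F(y)=\lambda'\int_0^y\varphi$, and
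$$\lambda'y-3(\lambda'y)^2-\ell^{-3}\le F(y)\le\lambda'y.$$
The left inequality is trivial if $\lambda'y>1/3$. Otherwise it follows by integrating the lower bound on $\varphi$. The DKW inequality now gives (c).

Every nonnegative nonincreasing function $g$ is a positive mixture of indicators of intervals $[0,y]$. So (4) implies $\int Qg\le CM\int yg$. Apply this to $g=\lambda'e^{-\tau\widehat F}$, and use (8) and (a), to obtain (d). □

**Proposition 2.** *Suppose that the conclusion of Proposition 1 holds. There is an event of probability at least $1-\alpha/4$, conditionally on which each returned item has expected position at most $C_\alpha R$.*

*Proof.* If $\ell<\ell_*$, then $\Lambda\le\ell_*$, and (4) suffices. Otherwise $\ell$ is large and $n\ge ke^\ell/2$.

For $i<h$, put $\tau_i=\theta d_i$. The definitions give $\ell_i/(20\ell_{i+1}^2)\le d_i\le\ell_i$. By (2), $\theta\ell_i=\sqrt{\ell_i}\,e^{\ell_{i+1}/2}$. Therefore
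$$\tau_*\le\sqrt{\ell_i}\le\tau_i\le d_i\le\ell_i.\tag{9}$$

We expose the levels in the order $h+1,h,\dots,0$. Given the earlier levels, members of $A_i$ enter $V_i$ independently, with a common probability that we denote by $e^{-\rho_i}$. We show inductively that the voters taken from each $V_i$, $i\ge1$, are $\lambda_i$-regular. Here $\lambda_{h+1}=1$, and $\lambda_h=1$ if the score test is skipped. In all other cases $\lambda_i$ is the value $\lambda'$ of Lemma 2.

*The lemmas apply.* For the score test, $\tau_h\le1/(30\theta)$ because $\theta^2\ell_h\le B$. For a sweep test, (2), (9) and Lemma 2(a) at the previous level give $\lambda_{i+1}\le20\ell_{i+1}^2\le\tau_i$.

*Enough candidates pass.* Lemmas 1 and 2(b) give $\rho_h\le50\tau_h^2\le\ell_h/2$. Now let $i<h$. Then $\theta^2\ell>1$, so $p\le\ell/n\le1/2$. Assume inductively that, before truncation,
$$|V_{i+1}|\ge\frac{ne^{-\rho_{i+1}}}{4\ell_{i+1}}\ge e^{\ell/2}.\tag{10}$$
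Write $d=d_i$, and let $m$ be the number of voters kept. Since $\lfloor d/p\rfloor\ge n/\ell$, we have $m\ge e^{\ell/2}\ge d$. Using $\theta^2d\le e^{\ell_{i+1}}$, we also have
$$1\le\frac d{pm}\le\max\{2,\,4\ell_{i+1}\theta^2de^{\rho_{i+1}}\}\le e^{\rho_{i+1}+2\ell_{i+1}}.$$
Moreover,
$$P_0(\text{pass})=\binom md\big(p(1-q)\big)^d(1-p)^{m-d}\ge\Big(\frac{pm}d\Big)^de^{-3d}.$$
Lemma 2(b) thus yields $\rho_i\le d_i(\rho_{i+1}+3\ell_{i+1})$. Dividing by $T_i$ and iterating,
$$\frac{\rho_i}{T_i}\le\frac{\rho_{i+1}}{T_{i+1}}+\frac{3\ell_{i+1}}{T_{i+1}}\le\dots\le\frac12+3+3\sum_{j=1}^h\frac1{\ell_j}\le5.$$

For $i\ge1$ we therefore have $\rho_i\le5\log^2\ell$. The Chernoff bound then gives (10) for $V_i$. Lemma 2(c) gives regularity of the voters kept; for untested sets, the DKW inequality gives it directly. At the last level $\rho_0\le\ell/2$, so $E|V_0|\ge ke^{\ell/2}/10$, and the Chernoff bound gives $|V_0|\ge k$.

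Each of the $h+2\le\ell$ levels fails with probability at most $C\exp(-ce^{\ell/2}\ell^{-8})$. The total is at most $\alpha/4$ for large $\ell_*$.

*The survivors are near the top.* If $h=0$, the score test is performed, and $\tau_0\lambda_1\ge c\sqrt\ell\ge c\Lambda$ by (1). If $h\ge1$, then $\lambda_h\ge c\sqrt{\ell_h}$, whether or not the score test is skipped. By (9), the sums $\sum_{i<h}1/\tau_i$ and $\sum_{i<h}1/d_i$ are bounded. So the losses in Lemma 2(a) and in rounding the $d_i$ have bounded product, and
$$\tau_0\lambda_1\ge c\sqrt{\ell_h}\prod_{i<h}\frac{\theta T_i}{T_{i+1}}\ge c\,\frac{\theta^h\ell}{\sqrt{\ell_h}}\ge c\Lambda.$$
By Lemma 2(d), the expected position is at most $CM/\Lambda\le C_\alpha R$. □

It remains to convert positions to ranks. We have $\pi_i\le2x_i+\Delta$, where $\Delta=\sup_{x\ge0}(\#\{j:x_j\le x\}-2x)$. A Chernoff bound at each positive integer $t$ gives
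$$P(\Delta>s)\le\sum_{t\ge1}e^{(e-1)t-(s+2t-2)}\le Ce^{-s}.$$
Thus $\Delta\le C_\alpha$ except with probability $\alpha/4$. Apply Markov's inequality to the average position in Proposition 2, again with failure probability $\alpha/4$. This proves Theorem 3.1. □

### 7.2 Proof of Theorem 4.1

By increasing $C$ in (3), we may assume that $n$ exceeds a large absolute constant. We may also assume $\ell\ge100$, since otherwise $k/n>e^{-100}$. Let $m=\lfloor\eta n\rfloor$, where $\eta\le10^{-3}$ is a small absolute constant chosen after $B$.

We may assume $t\le N-m+1$. Otherwise, reverse the ranking and all outcomes. Reveal the whole ranking to the procedure, except for the internal order of the block of ranks $t,\dots,t+m-1$. Comparisons involving an item outside the block have the same law for every internal order. So only the comparisons $\mathcal D$ within the block affect the posterior.

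Label the block $1,\dots,m$, and let $a_j$ be the probability, given $\mathcal D$, that $j$ is first in it. For every $A>0$, symmetry gives
$$P(\text{rank }t\text{ is returned})=E\sum_{j\in\mathbf Y\cap\text{block}}a_j\le\frac{kA}m+E(ma_1-A)_+.$$
Since $e^{-\ell}\le k/n$, it suffices to prove that
$$E(ma_1-C\Lambda)_+\le C(e^{-\ell}+1/n).\tag{11}$$

For reliable comparisons, we use a coupling in the style of Edwards and Sokal [12].

**Proposition 3.** *Inequality (11) holds if $\theta>1/10$.*

*Proof.* Given $\mathcal D$, an order $\sigma$ has posterior weight proportional to
$$\prod_{\text{observed }e}\big(1-\theta+\theta\,\mathbf 1\{\sigma\text{ agrees with }e\}\big).$$
Draw $\sigma$ from the posterior. Retain each comparison that agrees with it, independently with probability $\theta$. Given the retained set, $\sigma$ is uniform among the orders that agree with that set. The connected components of the retained graph are then uniformly interleaved, so a component of size $s$ contains the first item with probability $s/m$.

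Hence $ma_1$ is at most the expected size of the retained component of item $1$. This is at most its expected size when *every* observed edge is retained independently with probability $\theta$.

The observed graph is $G(m,p)$, with $mp\le100\eta\le1/10$. Let $L$ be the size of the component of item $1$ in this graph. If that component has at most one cycle, then at most two simple paths join item $1$ to any vertex. Thus
$$ma_1\le2\sum_v\theta^{\operatorname{dist}(1,v)}+L\,\mathbf 1\{\text{more than one cycle}\},\tag{12}$$
where the sum is over the component.

Breadth-first search shows that the sum is stochastically dominated by $W=\sum_v\theta^{\operatorname{depth}(v)}$, taken over a branching process with $\mathrm{Bin}(m,p)$ offspring. The function $f(x)=\log Ee^{xW}$ satisfies
$$f(x)\le x+\tfrac1{10}\big(e^{f(\theta x)}-1\big)\qquad(x\ge0).\tag{13}$$
Induction on a truncation depth, followed by monotone convergence, gives $f(x)\le2x$ on $[0,1/2]$.

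The same bound with $\theta=1$ shows that $EL^5\le C$. Given the breadth-first tree, the number of additional edges in the component is dominated by $\mathrm{Bin}(L^2,p)$. So the last term of (12) has expectation at most $p^2EL^5\le C/n^2$.

Put $s_i=\theta^{i-H}/2$. Then $s_i\le\sqrt{\ell_i}/2$ and $f(s_H)\le1\le\ell_H$. If $f(s_{i+1})\le\ell_{i+1}$, then (13) gives
$$f(s_i)\le\ell_i/2+\theta^2\ell_i/10\le\ell_i.$$
Hence $f(s_0)\le\ell$. Using $z_+\le e^z$, we get
$$E(W-2\ell/s_0)_+\le e^{-\ell}/s_0\le2e^{-\ell}.$$
Finally, $2\ell/s_0=4\Lambda\sqrt{\ell_H}\le C\Lambda$, because $\ell_H\le100e$. Together with (12), this proves (11). □

For unreliable comparisons the observed graph may be dense, and cancellation between wins and losses is essential. We bound $a_1$ by a signed count of descending paths, which we control by an exponential supermartingale.

**Proposition 4.** *Inequality (11) holds if $\theta\le1/10$.*

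*Proof.* Let $\sigma_1,\dots,\sigma_m$ be the block in true order; from now on $t$ indexes positions in the block. For $t<u$, put $\xi_{tu}=\xi(\sigma_t,\sigma_u)$. Given $\sigma$, these scores are independent, and
$$E\xi_{tu}=0,\qquad E\xi_{tu}^2\le2/n,\qquad-1/9\le\xi_{tu}\le\theta.$$
Define thresholds
$$b_h=\frac{\sqrt{\ell_h}}{10},\qquad b_{i-1}=\frac{b_i}{\theta(1+2/\ell_{i-1})}\quad(1\le i\le h),\qquad X=\frac{b_0}2.$$
They satisfy $1\le b_i\le\sqrt{\ell_i}/10$ and $b_{i-1}\ge9b_i$. By (1) and (2), $X\ge c\ell/\Lambda$.

Give item $1$ the weight $w_1(1)=X$, and every other item the weight $0$. At step $t=1,\dots,m$, remove $\sigma_t$, record $z_t=w_t(\sigma_t)$, and set
$$w_{t+1}(\sigma_u)=\max\{w_t(\sigma_u)+z_t\xi_{tu},\,-\tfrac12\}\qquad(u>t).$$
Put
$$\mathcal E_t=\sum_{s<t}z_s^2+\sum_{u\ge t}w_t(\sigma_u)^2.$$
Let $\nu$ be the first $t\le m$ at which $\mathcal E_t>n^{1/4}$ or some remaining weight exceeds $X$. Put $\nu=\infty$ if there is none. For $t<\nu$ we have $|z_t\xi_{tu}|\le X/9$. So all weights are at most $2X=b_0$ up to and including time $\nu$.

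**Step 1: The recorded weights bound the posterior.** Fix $t<m$. Condition on $\mathcal D$ and on all $\sigma_s$ with $s\notin\{t,t+1\}$. This determines the unordered pair $\{i,j\}=\{\sigma_t,\sigma_{t+1}\}$, the weights $w_t(i)$ and $w_t(j)$, and the event $\{\nu>t\}$.

Let $\beta_{ij}$ be the conditional probability that $i$ comes first. It equals $1-q$, $q$ or $1/2$, according as $i$ won, $i$ lost, or the pair was unobserved. In each case,
$$\beta_{ij}\,\xi(i,j)=\beta_{ij}-\beta_{ji}.$$
The conditional mean of $z_{t+1}$ is therefore at least
$$\beta_{ij}\big(w_t(j)+w_t(i)\xi(i,j)\big)+\beta_{ji}\big(w_t(i)+w_t(j)\xi(j,i)\big)=\beta_{ij}w_t(i)+\beta_{ji}w_t(j).$$
The right side is the conditional mean of $z_t$. So $E[z_{t\wedge\nu}\mid\mathcal D]$ is nondecreasing in $t$. Since $E[z_1\mid\mathcal D]=Xa_1$, we obtain
$$mXa_1\le E[Z\mid\mathcal D],\qquad\text{where }Z=\sum_{t=1}^mz_{t\wedge\nu}.\tag{14}$$

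**Step 2: A potential function.** Define
$$\psi(x)=x^2+\sum_{i=1}^he^{\ell_i/2}(x-b_i)_+^2.$$
For $\epsilon\in\{0,1\}$, let $g(x)=\exp(\epsilon x+\psi(x))$ on $[-1/2,\infty)$. Extend $g$ to the left by the constant $g(-1/2)$. Then $g\ge1/2$. Let $\Gamma(x)$ be the essential supremum of $g''$ on $(-1/2,x)$. We claim that
$$g(b_i)\le e^{\ell_i/50},\qquad\Gamma(b_i)\le e^{\ell_i/4}\qquad(0\le i\le h).\tag{15}$$

On $[-1/2,b_i]$, only $x^2$ and the terms of index greater than $i$ are active. For $i<h$, their coefficients sum to at most $2e^{\ell_{i+1}/2}=2\theta\sqrt{\ell_i}$. Also
$$b_i^2\le\frac{\ell_{i+1}}{100\theta^2}=\frac{\ell_i\ell_{i+1}e^{-\ell_{i+1}}}{100}.$$
On this interval we therefore have $\psi\le\ell_i/100$, $\psi''\le\sqrt{\ell_i}$, and $|\psi'|\le\ell_i/10$. For $i=h$ the same bounds are immediate. Since $b_i\le\ell_i/100$, $\ell_i\ge100$, and $g''=(\psi''+(\epsilon+\psi')^2)g$, the claim follows.

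**Step 3: A supermartingale.** Condition on $\sigma$, and reveal the rows $(\xi_{tu})_{u>t}$ in order. Consider a step $t<\nu$, and write $z=z_t\in[-1/2,X]$. Each remaining weight $w$ increases by at most $\max\{\theta z,1/18\}$.

The right derivative of $g$ at $-1/2$ is nonpositive. So the constant extension preserves the second-order Taylor upper bound, with right derivatives used at $-1/2$. If $x\ge w+\max\{\theta z,1/18\}$, it follows that
$$\log\frac{E\,g(w+z\xi_{tu})}{g(w)}\le\frac{2z^2\Gamma(x)}n.\tag{16}$$
We sum this bound over the remaining items.

At most $4\ell^2n^{1/4}$ weights exceed $1/(2\ell)$. For these, use $\Gamma(b_0)\le e^{\ell/4}\le2n^{1/4}$. Their total contribution is at most $16\ell^2z^2/\sqrt n\le z^2/4$, since $n$ is large and $\ell\le\log(e+n)$.

The other weights number at most $\eta n$. Put $b_i^+=(1+1/\ell_i)b_i$. There are two cases.

- Suppose $z\le b_h^+$. We may take $x=\min\{b_h,\sqrt B\}$, because $\theta\le1/10$ and $\theta b_h\le\sqrt B/10$. Below this point only the first term of $\psi$ is active, so $\Gamma(x)$ is bounded in terms of $B$ alone. For small enough $\eta$, the total contribution is at most $z^2/4$.

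- Otherwise, $b_i^+<z\le b_{i-1}^+$ for some $1\le i\le h$. Then
$$\theta z\le b_i-\theta b_{i-1}/\ell_{i-1}\le b_i-1/(2\ell),$$
so we may take $x=b_i$. By (15), the total contribution is at most
$$2\eta z^2e^{\ell_i/4}\le\frac{e^{\ell_i/2}z^2}{(\ell_i+1)^2}\le e^{\ell_i/2}(z-b_i)^2.$$

In both cases, the sum of (16) over all remaining items is at most $\psi(z)-z^2/2$. The scores in a row are independent. Hence
$$\Phi_t=\exp\Big(\sum_{s<t}\big(\epsilon z_s+z_s^2/2\big)\Big)\prod_{u\ge t}g(w_t(\sigma_u)),\qquad1\le t\le m+1,$$
is a supermartingale when stopped at $\nu$. It starts at $\Phi_1=g(X)\le e^\ell$. Taking $\epsilon=1$ gives
$$E\big[e^Z\,\mathbf 1\{\nu=\infty\}\big]\le e^\ell.\tag{17}$$

**Step 4: Stopping is rare.** With $\epsilon=0$, we have $\Phi_t\ge e^{\mathcal E_t/2}$. So the probability of stopping with $\mathcal E_\nu>n^{1/4}$ is at most $\exp(\ell-n^{1/4}/2)$.

The weight of item $1$ stays at $X$ until that item is removed, because all earlier $z_t$ vanish. Suppose that another item $\sigma_u$ has weight above $X$ at time $\nu$. Let $s$ be the last earlier time at which its weight was nonpositive. No truncation affected it after time $s$, so $\sum_{t=s}^{\nu-1}z_t\xi_{tu}>X$.

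For fixed $s$ and $u$, the partial sums of $z_t\xi_{tu}\mathbf 1\{t<\nu\}$ over $s\le t<u$ form a martingale. Its increments are at most $X/9$ in absolute value, and its total conditional variance is at most $2n^{-3/4}$. Since $X\ge1/2$, Freedman's inequality bounds its probability of reaching $X$ by $(200n^{-3/4})^9$. A union bound over $(s,u)$ gives, for large $n$,
$$P(\nu<\infty)\le n^{-3}.\tag{18}$$

**Step 5: Conclusion.** We always have $Z\le2Xm$. By (14), Jensen's inequality, (17) and (18),
$$E\Big(ma_1-\frac{2\ell}X\Big)_+\le\frac{E(Z-2\ell)_+}X\le\frac{e^{-\ell}}X+2mn^{-3}\le2e^{-\ell}+2n^{-2}.$$
Since $2\ell/X\le C\Lambda$, this proves (11). □

Propositions 3 and 4 together prove (3), and hence Theorem 4.1.
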